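# Minimum-Volume Simplexes Enclosing Polynomial Curves: Global Optimality in Degrees 4 to 7 and the Exponential Growth Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the smallest $n$-simplex containing a full-dimensional polynomial curve of degree $n$ in $\mathbb R^n$. Tordesillas and How proposed the MINVO basis for this problem and certified its global optimality, numerically, for $n\le3$. For $n=4,5,6,7$, we prove that the smallest simplex is unique and that its basis has exactly the root structure and symmetry that they imposed. In these degrees, their tabulated roots give a volume within a factor $1+3\cdot10^{-6}$ of the global minimum. We then study the ratio $\rho_n$ of the minimum volume to the volume of the convex hull of the curve. We prove that $\rho_n^{1/n}$ converges to a constant $\kappa$ with $1.616<\kappa<1.648$. Finally, we give a closed-form basis in every degree whose simplex has at most $1.02^n$ times the minimum volume for all sufficiently large $n$.

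## 1. Introduction

Intersection tests and trajectory planners often replace a polynomial curve by the convex hull of its control points. The size of this enclosure depends on the polynomial basis. Tordesillas and How [1] showed that, for curves of degree $n$ spanning $\mathbb R^n$, the best basis is independent of the curve and maximizes a determinant.

This maximization is nonconvex. In [1], numerical global optimality is obtained for $n\le3$, numerical local optimality for $n=4$, and feasibility for $n\ge5$. That paper asks whether the structure imposed in its computations loses optimality, and how far its high-degree bases are from the optimum.

The contributions of the present paper are the following:

- For $n=4,5,6,7$, the optimal basis is unique up to order, and the imposed structure loses nothing. The bases tabulated in [1] are globally optimal to a relative error below $3\cdot10^{-6}$ (Theorem 1).
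- For every $n$, a closed-form basis gives a simplex with at most $2\cdot1.648^n$ times the volume of the convex hull of the curve (Theorem 2).
- The optimal ratio is $(\kappa+o(1))^n$, with $1.616<\kappa<1.648$. For large $n$, no basis can therefore improve the $n$th root of the volume in Theorem 2 by more than 2% (Theorem 3).

The exact optimum for $n\ge8$ and the exact value of $\kappa$ are not determined here.

## 2. Related work

Herron [2] studied structured bases for $n=2,3$. The closest work is [1], which supplies the determinant formulation and the roots used in Theorem 1. Its optimality certificates rely on branch and bound and on moment relaxations. The volume of the convex hull of the curve goes back to Karlin and Shapley [3].

Certifying a minimal simplex through an inscribed ellipsoid is an idea from hyperspectral unmixing. Lin et al. [4, 5] showed that a simplex is the unique minimal enclosure of data sufficiently spread inside it, and related this to John's ellipsoid [6]. There the simplex is given, and the spreading is a hypothesis. Here the exact simplex is unknown, and we deduce its existence from approximate data by counting contact points.

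Damping a Chebyshev expansion with a positive kernel is standard in the kernel polynomial method [7]. Theorem 2 uses this device with a kernel chosen for the determinant. Our lower bound uses a weighted estimate for the squared Fourier coefficients of a nonnegative trigonometric polynomial. Garsia, Rodemich and Rumsey [8] studied the corresponding unweighted problem for positive definite functions.

## 3. Preliminaries

### 3.1 Notation and Definitions

Throughout, $N=n+1$ and indices start at $0$. A *curve of degree $n$* is the image $P$ of $[-1,1]$ under a polynomial map of degree $n$ into $\mathbb R^n$, not contained in a hyperplane. A polynomial is *nonnegative* if it is nonnegative on $[-1,1]$.

Let $T_k$ be the Chebyshev polynomials, and put $\psi_0=1$ and $\psi_k=\sqrt2T_k$ for $k\ge1$. With $t=\cos\theta$, the $\psi_k$ are orthonormal for $d\mu=d\theta/2\pi$. The *Chebyshev matrix* of a list of polynomials has their coefficients in this basis as its rows.

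For odd $n$, put $\omega_i=1-t$ when $i$ is even and $\omega_i=1+t$ when $i$ is odd. For even $n$, put $\omega_i=1$ when $i$ is even and $\omega_i=1-t^2$ when $i$ is odd.

### 3.2 Classical Results

**Markov–Lukács [9].** A nonnegative polynomial of degree at most $n$ equals $\omega_0g^2+\omega_1h^2$, with both terms of degree at most $n$.

**Fejér–Riesz [9].** A nonnegative trigonometric polynomial of degree at most $m$ equals $|\sum_{a=0}^mg_ae^{\mathrm ia\theta}|^2$ for some complex $g_a$.

**John [6].** A convex body $K\subset\mathbb R^n$ contains a unique ellipsoid of maximal volume, its *John ellipsoid*. If $K$ contains the unit ball, that ball is its John ellipsoid exactly when there are unit vectors $v_i\in\partial K$ and weights $c_i>0$ with
$$\sum c_iv_i=0,\qquad \sum c_iv_iv_i^T=I.$$
In particular, there are at least $N$ contact points.

**Volume of the convex hull [3; 1, Theorem 1].** With $\mathrm B$ the beta function, the convex hull of the curve $(\psi_1,\dots,\psi_n)$ has volume
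$$2^{n/2}\prod_{k=1}^n2^{2k-1}\mathrm B(k,k)=2^{n/2}\prod_{k=1}^n\mathrm B(k,\tfrac12).$$

## 4. Problems definition

We keep the numbering of [1].

**Problem 1.** Given a curve $P$ of degree $n$, minimize the volume of a simplex containing it.

**Problem 2.** Given an $n$-simplex, maximize $\operatorname{vol}(\operatorname{conv}P)$ over the curves of degree $n$ inside it.

**Problem 3.** Maximize $|\det A|$, where $A$ is the coefficient matrix of nonnegative polynomials $\lambda_0,\dots,\lambda_n$ of degree at most $n$ with $\sum\lambda_i=1$.

**Problem 4.** Solve Problem 3 with two further requirements: $\lambda_i=\omega_ig_i^2$ has degree $n$ and only real roots, and $\lambda_{n-i}(t)=\lambda_i(-t)$.

Problems 1–3 are equivalent [1]: the $\lambda_i(t)$ are the barycentric coordinates of the curve in the simplex. All curves of degree $n$ are affinely equivalent, so
$$\rho_n:=\min_{S\supset P}\frac{\operatorname{vol}S}{\operatorname{vol}(\operatorname{conv}P)}$$
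depends only on $n$.

## 5. Equivalent Formulation

Let $C$ be the Chebyshev matrix of a feasible basis $\lambda$, and put $d(\lambda)=N^{N/2}|\det C|$. Its simplex around the curve $(\psi_1,\dots,\psi_n)$ has volume $1/(n!\,|\det C|)$. Its volume ratio is therefore
$$\rho(\lambda)=\frac{N^{N/2}}{n!\,2^{n/2}\prod_{k=1}^n\mathrm B(k,\frac12)}\cdot\frac1{d(\lambda)}.\tag{1}$$
Let $D_n$ be the maximum of $|\det C|$, and let $d_n=N^{N/2}D_n$. Since $\mathrm B(k,\frac12)\sim\sqrt{\pi/k}$, Stirling's formula gives
$$(\rho_nd_n)^{1/n}\longrightarrow\sqrt{e/(2\pi)}.\tag{2}$$

The equality constraint in Problem 3 can be relaxed.

**Lemma 1.** If $u_0,\dots,u_n$ are nonnegative polynomials of degree at most $n$ with $\sum u_i\le1$ on $[-1,1]$, their Chebyshev matrix $U$ satisfies $|\det U|\le D_n$.

**Proof.** We may assume that the $u_i$ are independent. Write $1=\sum\alpha_iu_i$. Some $\alpha_j$ is at least $1$. Replacing $u_j$ by $1-\sum_{i\ne j}u_i$ gives a feasible basis and multiplies the determinant by $\alpha_j$. $\square$

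## 6. Results

### 6.1 Results for $n=4,5,6,7$

Let $\lambda_i^\circ=\omega_ig_i^2$, where $g_i$ is $\sqrt{b_i}$ times the monic polynomial with the roots in Table 1. The remaining indices are given by $\lambda^\circ_{n-i}(t)=\lambda^\circ_i(-t)$.

The roots are those of [1], read as exact decimals. The $b_i$ are the exact solution of the nonsingular linear system $\sum\lambda_i^\circ=1$. They are positive, so $\lambda^\circ$ is exactly feasible.

**Table 1.** The bases $\lambda^\circ$.

| $n$ | $i$ | Roots of $g_i$ | $b_i$ (rounded) |
|---|---|---|---|
| 4 | 0 | −0.2872, 0.835 | 0.5255 |
| | 1 | 0.3657 | 1.1085 |
| | 2 | ±0.8618 | 1.1658 |
| 5 | 0 | −0.4866, 0.5121 | 0.7392 |
| | 1 | 0.04934, 0.8895 | 1.5030 |
| | 2 | −0.9057, 0.5606 | 1.7502 |
| 6 | 0 | −0.6135, 0.2348, 0.9137 | 1.0596 |
| | 1 | −0.1835, 0.6449 | 2.2272 |
| | 2 | −0.9317, 0.2822, 0.9214 | 2.5900 |
| | 3 | ±0.6768 | 2.8448 |
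| 7 | 0 | −0.7, 0.008364, 0.7132 | 1.6370 |
| | 1 | −0.3509, 0.4068, 0.9355 | 3.3426 |
| | 2 | −0.9481, 0.05239, 0.7315 | 4.0524 |
| | 3 | −0.753, 0.4399, 0.9408 | 4.4793 |

**Theorem 1.** Let $n\in\{4,5,6,7\}$ and let $P$ be a curve of degree $n$.

1. The John ellipsoid of $\operatorname{conv}P$ has exactly $n+1$ contact points. Its tangent hyperplanes at these points bound the unique solution of Problem 1.
2. Problem 3 has a unique solution $\lambda^*$ up to order. Suitably ordered, it is feasible for Problem 4. Hence Problems 3 and 4 have the same optimum.
3. We have $\rho_n\le\rho(\lambda^\circ)\le(1+3\cdot10^{-6})\rho_n$.

**Proof.** See Appendices A and B. $\square$

### 6.2 Results for arbitrary $n$

For $x\in[0,1]$ and $s=1-x$, define
$$R(x)=1+\tfrac25s^4+4s^2x^2+2x^4+\tfrac19s^8-\tfrac47s^6x^2+\tfrac65s^4x^4-\tfrac43s^2x^6+x^8.$$
Let $\varphi_k=(1-k/N)R(k/N)/R(0)$ and $t_i=\cos\frac{(2i+1)\pi}{2N}$.

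**Theorem 2.** For every $n\ge1$, the polynomials
$$\lambda_i(t)=\frac1N\Big(1+2\sum_{k=1}^n\varphi_kT_k(t_i)T_k(t)\Big),\qquad 0\le i\le n,\tag{3}$$
are feasible for Problem 3, and $\rho(\lambda)\le2\cdot1.6477^n$. The simplex that they assign to the curve $\sum_k\boldsymbol p_kT_k(t)$ has vertices
$$\boldsymbol v_i=\sum_{k=0}^n\frac{T_k(t_i)}{\varphi_k}\,\boldsymbol p_k.$$

**Proof.** See Appendix C. $\square$

**Theorem 3.** The limit $\kappa=\lim_{n\to\infty}\rho_n^{1/n}$ exists, and
$$1.616<\kappa<1.648.$$
For all sufficiently large $n$, the basis (3) satisfies $\rho(\lambda)\le1.02^n\rho_n$.

**Proof.** Appendix D proves the lower bound, and Appendix E proves convergence. The upper bound follows from Theorem 2. The last assertion follows from $1.648/1.616<1.02$. $\square$

## 7. Conclusions and Future Work

The structure proposed in [1] is globally optimal in degrees $4$ to $7$. In high degree, the optimal volume ratio has an exponential rate, which a closed-form basis attains to within 2%. Two questions remain:

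- Do Problems 3 and 4 have the same optimum for $n\ge8$?
- What is the exact value of $\kappa$?

## Appendix A. A quartic certificate

Fix $4\le n\le7$. Identify a polynomial $u=\sum u_j\lambda_j^\circ$ with the vector $(u_j)\in\mathbb R^N$, and define
$$L(u)=\sum u_j,\qquad Q(u,v)=L(u)L(v)-u\cdot v,\qquad Q(u)=Q(u,u).$$
Fix either parity class of indices. It has at most four elements and a common weight $\omega$. For a vector $x$ indexed by this class, put
$$u_x=\omega\Big(\sum_ax_ag_a\Big)^2,\qquad z=(x_ax_b)_{a<b},\qquad\zeta=|z|.$$

**Lemma 2.** If $|x|=1$, then
$$0.6\zeta^2-0.0012\zeta\le Q(u_x)\le3.1\zeta^2+0.0012\zeta,\tag{4}$$
$$|L(u_x)-1|\le\min(0.8,\ 3.2\zeta).\tag{5}$$

**Proof.** For $a\ne b$, let $c^{ab}=c^{ba}$ be the vector of $\omega g_ag_b$, and let $\delta_{ab}=L(c^{ab})-c^{ab}_a$. These vectors are obtained by comparing coefficients. After separating even and odd powers and removing the normalizing square roots, this requires rational linear systems of order at most four.

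Table 2 lists the results, with errors below $10^{-4}$ in the entries of $c^{ab}$ and below $2\cdot10^{-5}$ in the $\delta$'s. The other pairs follow from the reflection $j\mapsto n-j$.

**Table 2.** The mixed products.

| $n$ | $ab$ | $10^4c^{ab}$ | $10^5(\delta_{ab},\delta_{ba})$ |
|---|---|---|---|
| 4 | 02 | 2694, −3184, 2694, 315, 173 | −5, −8 |
| | 04 | 1509, −1193, 878, −1193, 1509 | 2, 2 |
| | 13 | 317, 3157, −3790, 3157, 317 | 5, 5 |
| 5 | 02 | 2681, −3244, 2682, 245, 217, 100 | −4, −13 |
| | 04 | 1775, −1501, 1040, −1497, 1775, 183 | 0, 3 |
| | 24 | 188, 365, 3064, −3939, 3066, 322 | 17, −1 |
| 6 | 02 | 2653, −3272, 2652, 244, 184, 118, 74 | −13, −3 |
| | 04 | 1717, −1514, 1051, −1577, 1717, 189, 134 | −6, −3 |
| | 06 | 1084, −826, 573, −580, 573, −826, 1084 | −6, −6 |
| | 24 | 183, 383, 2991, −4121, 2991, 383, 183 | 4, 4 |
| | 13 | 321, 3049, −4018, 3048, 298, 240, 111 | 2, 12 |
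| | 15 | 220, 2097, −1897, 1256, −1897, 2097, 220 | 3, 3 |
| 7 | 02 | 2645, −3295, 2646, 228, 186, 87, 95, 52 | −3, −20 |
| | 04 | 1705, −1541, 1068, −1613, 1704, 127, 178, 76 | −1, 13 |
| | 06 | 1317, −1043, 703, −754, 690, −1049, 1318, 134 | −2, −12 |
| | 24 | 180, 387, 2982, −4215, 2981, 324, 234, 111 | 6, 17 |
| | 26 | 155, 240, 2041, −2012, 1288, −1935, 2041, 224 | 1, 5 |
| | 46 | 82, 135, 206, 302, 3015, −4063, 3017, 322 | 15, −1 |

Allowing for the stated errors, every index $a$ satisfies
$$\sum_{b\ne a}\delta_{ab}^2\le(3\cdot10^{-4})^2,\qquad\sum_{b\ne a}|L(c^{ab})|\le0.8.\tag{6}$$
With $e_a$ the coordinate vectors, we have
$$u_x=\sum_ax_a^2e_a+2\sum_{a<b}x_ax_bc^{ab}.$$
Now (5) follows from (6), using $2|x_ax_b|\le x_a^2+x_b^2$ and $|x_ax_b|\le\zeta$.

Expanding $Q$ gives
$$Q(u_x)=z^TMz+4\sum_ax_a^2\sum_{b\ne a}\delta_{ab}x_ax_b.\tag{7}$$
The symmetric matrix $M$ is indexed by unordered pairs. For distinct $a,b,k$, its entries are
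$$M_{ab,ab}=2+4Q(c^{ab}),\qquad M_{ab,ak}=4Q(c^{ab},c^{ak})+2\big(L(c^{bk})-c^{bk}_a\big).$$
When the class has four elements, the three entries for disjoint pairs all multiply $x_0x_2x_4x_6$. Only their sum is prescribed, and it equals
$$4\big[Q(c^{02},c^{46})+Q(c^{04},c^{26})+Q(c^{06},c^{24})\big].$$
We choose $M_{02,46}=M_{06,24}=0.1$.

The matrices follow, with pairs in lexicographic order and entrywise errors at most $0.002$. For odd $n$, the odd class is the reflection of the even class.

$$M_{4,\rm even}\approx\begin{pmatrix}1.299&.262&.169\\.262&1.764&.262\\.169&.262&1.299\end{pmatrix},\qquad M_{4,\rm odd}\approx(1.019),$$

$$M_{5,\rm even}\approx\begin{pmatrix}1.287&.268&.185\\.268&1.650&.135\\.185&.135&.993\end{pmatrix},\qquad M_{6,\rm odd}\approx\begin{pmatrix}.972&.103&.203\\.103&1.469&.103\\.203&.103&.972\end{pmatrix},$$

$$M_{6,\rm even}\approx\begin{pmatrix}1.286&.253&.150&.180&.122&.100\\.253&1.644&.366&.115&-.160&.122\\.150&.366&1.859&.100&.366&.150\\.180&.115&.100&.948&.115&.180\\.122&-.160&.366&.115&1.644&.253\\.100&.122&.150&.180&.253&1.286\end{pmatrix},$$

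$$M_{7,\rm even}\approx\begin{pmatrix}1.281&.245&.165&.173&.145&.100\\.245&1.637&.392&.101&-.212&.137\\.165&.392&1.781&.100&.276&.054\\.173&.101&.100&.920&.070&.198\\.145&-.212&.276&.070&1.450&.083\\.100&.137&.054&.198&.083&.966\end{pmatrix}.$$

In every case, $M-0.6I-0.1\,\mathbf1\mathbf1^T$ is diagonally dominant with positive diagonal. The smallest displayed margin is $0.018$, while the error in a row is at most $0.012$. Every absolute row sum of $M$ is below $3.1$. Hence $0.6I\preceq M\preceq3.1I$.

By (6) and Cauchy–Schwarz, the last term of (7) has absolute value at most $0.0012\zeta$. This proves (4). $\square$

By (5), the $g_a$ in each class are independent. Their number is one more than their degree. Markov–Lukács therefore shows that the $u_x$ of the two classes generate the cone of nonnegative polynomials of degree at most $n$.

## Appendix B. Proof of Theorem 1

By affine invariance, we may take
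$$K=\operatorname{conv}\{\lambda^\circ(t):-1\le t\le1\}\subset\Big\{y\in\mathbb R^N:\sum y_j=1\Big\}.$$
A polynomial $u$ is nonnegative exactly when $y\mapsto u\cdot y$ is nonnegative on $K$. The simplex $S_0$ of $\lambda^\circ$ is the probability simplex. Its center is $o=\mathbf1/N$ and its inradius is $r=(nN)^{-1/2}$.

Let $\mathbb B$ be the unit ball of $\mathbf1^\perp$, let $\bar u$ be the projection of $u$ onto $\mathbf1^\perp$, and put $\gamma=\sqrt{n/N}$. Then $Q(u)=\gamma^2L(u)^2-|\bar u|^2$. For an ellipsoid $E=o+r(p+T\mathbb B)$, with $p\in\mathbf1^\perp$ and $T$ positive definite on $\mathbf1^\perp$,
$$\min_{y\in E}u\cdot y=r\big(\gamma L(u)+p\cdot\bar u-|T\bar u|\big).\tag{8}$$
Below, $x$ is always a unit vector.

**Step 1: $K$ almost contains the inscribed ball of $S_0$.** By (4), $Q(u_x)\ge-6\cdot10^{-7}$. A negative value requires $\zeta<0.002$, and then (5) gives $L(u_x)\ge0.99$. Thus, with $\nu=6.25\cdot10^{-7}$,
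$$|\bar u_x|^2\le(\gamma^2+\nu)L(u_x)^2\le L(u_x)^2.\tag{9}$$
Also $L(u_x)>0$. By (8), every $u_x$, and hence every nonnegative polynomial, is nonnegative on the ball $o+r(1+\nu/\gamma^2)^{-1/2}\mathbb B$. By separation, this ball lies in $K$.

From now on, $E=o+r(p+T\mathbb B)$ is the John ellipsoid of $K$. Comparing volumes gives
$$\log\det T\ge-N\nu/2\ge-\beta,\qquad\beta:=2.5\cdot10^{-6}.\tag{10}$$

**Step 2: $E$ is close to the inscribed ball.** Put $\Delta=T-I$. The outer unit normals $v_i$ of $S_0$ satisfy $\sum v_i=0$ and $\sum v_iv_i^T=\gamma^{-2}I$. Since $E\subset S_0$, we have $p\cdot v_i+|Tv_i|\le1$. Therefore
$$\eta_i:=-p\cdot v_i-v_i^T\Delta v_i\ge0,\qquad\sum\eta_i=-\gamma^{-2}\operatorname{tr}\Delta.$$
It follows that $-\beta\le\log\det T\le\operatorname{tr}\Delta\le0$. The eigenvalues $\tau_j$ of $T$ then satisfy
$$\sum_j\frac{(\tau_j-1)^2}{2\max(1,\tau_j)}\le\sum_j(\tau_j-1-\log\tau_j)\le\beta.$$
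Thus every $\tau_j$ is below $1.003$, and $\|\Delta\|_F\le\sqrt{2.006\beta}<0.00224$.

Taking the Euclidean norm over $i$ in $p\cdot v_i=-v_i^T\Delta v_i-\eta_i$ gives
$$|p|\le\|\Delta\|_F+\beta/\gamma<0.00225.$$

For each parity class, define the quartic form
$$q(x)=\big(\gamma L(u_x)+p\cdot\bar u_x\big)^2-|T\bar u_x|^2.$$
It is nonnegative by (8), since $E\subset K$. By (9) and (5),
$$|q(x)-Q(u_x)|\le\big(2|p|+|p|^2+2\|\Delta\|_F+\|\Delta\|_F^2\big)\,1.8^2<0.03.$$
Since $\zeta^2=\frac12(1-\sum x_a^4)\le\frac38$, inequality (4) yields
$$0.6\zeta^2-0.031\le q(x)\le1.2.\tag{11}$$

**Step 3: $q$ has at most one pair of zeros for each index.** Let $\sigma=1-\max_ax_a^2$. Then $\zeta^2\ge\sigma/2$ and $\zeta^2\ge\sigma(1-\sigma)$. If $q(x)\le0.03$, then (11) gives $\zeta^2<0.102$, and hence $\sigma<0.12$.

The set $\{q\le0.03\}$ is therefore covered by the disjoint open spherical caps centered at the vectors $\pm e_a$, of angular radius $\theta_0=\arcsin\sqrt{0.12}$.

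Suppose that one cap contains two distinct zeros. Parametrize the great circle through them by an angle $\theta$, so that the zeros lie at $\pm\alpha$ with $0<\alpha<\theta_0$. On this circle, $q$ is a nonnegative binary quartic, so both zeros are multiple. Hence
$$q=c\,(\sin^2\theta-\sin^2\alpha)^2$$
for some $c\ge0$. Evaluating at $\theta=\pi/2$ gives $c\le1.2/0.88^2$. On the closed arc $|\theta|\le\theta_0$, we obtain
$$q\le1.2\cdot0.12^2/0.88^2<0.03.$$
The arc is connected, so it lies in a single open cap. This is impossible, because its endpoints are at distance $2\theta_0$. Each cap thus contains at most one zero.

**Step 4: the contact points determine the optimum.** Call a nonzero nonnegative polynomial a *contact polynomial* if its minimum (8) on $E$ is zero. Up to positive multiples, these correspond bijectively to the points of $E\cap\partial K$.

A contact polynomial spans an extreme ray of the nonnegative cone. Indeed, any nonnegative summand vanishes at the same point of $E$, where $E$ has only one supporting hyperplane. A contact polynomial is therefore a multiple of some $u_x$ with $q(x)=0$.

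Since $u_{-x}=u_x$, Step 3 allows at most $N$ contact points. John's theorem requires at least $N$. There is thus exactly one for each index $a\in\{0,\dots,n\}$.

John's conditions show that the $N$ tangent hyperplanes bound a simplex $S^*\supset K$, and that $E$ is also the John ellipsoid of $S^*$.

The ratio of the volume of a simplex to that of its John ellipsoid depends only on $n$. Every simplex $S\supset K$ contains $E$, so $\operatorname{vol}S\ge\operatorname{vol}S^*$. If equality holds, $E$ is the John ellipsoid of $S$ and touches all its facets. These facets are then given by contact polynomials, so $S=S^*$. This proves part 1 and the uniqueness in part 2.

Moreover, $\operatorname{vol}S^*/\operatorname{vol}S_0=\det T\ge e^{-\beta}$ by (10). This proves part 3.

**Step 5: the structure of the optimum.** Number the optimal basis by the caps. Then $\lambda_a^*=\omega_a(g_a^*)^2$ for some polynomial $g_a^*$. The reflection $t\mapsto-t$ preserves $K$ and $S^*$, and it exchanges the caps of indices $a$ and $n-a$. Hence $\lambda_{n-a}^*(t)=\lambda_a^*(-t)$.

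Suppose that $\lambda_a^*$ has fewer than $n$ zeros in $[-1,1]$, counted with multiplicity. Then $\lambda_a^*=wv$, where $w$ is nonnegative, $\deg w<n$, and $v>0$ on $[-1,1]$. For small $\varepsilon>0$, both $\lambda_a^*\pm\varepsilon w$ and $\lambda_a^*\pm\varepsilon tw$ are nonnegative. Extremality would make $w$ and $tw$ proportional, a contradiction.

Thus $\lambda_a^*$ has degree $n$ and only real roots. This completes part 2. $\square$

## Appendix C. Proof of Theorem 2

Let $h(y)=1+y^4$ on $[-1,1]$, and let $h=0$ elsewhere. With $s=1-x$, direct expansion gives
$$R(x)=\int_0^1h(sv-x)h(sv+x)\,dv,\qquad\int_{\mathbb R}h(y)h(y+2x)\,dy=2sR(x).\tag{12}$$
Consequently, $\varphi_k>0$ for $0\le k\le n$, and
$$f(\theta):=\sum_{|k|\le n}\varphi_{|k|}e^{\mathrm ik\theta}=\frac1{2R(0)}\int_0^{2/N}\Big|\sum_{a\in\mathbb Z}h(y+2a/N)e^{\mathrm ia\theta}\Big|^2dy\ge0.$$
Writing $t_i=\cos\theta_i$, we obtain
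$$\lambda_i(\cos\theta)=\frac{f(\theta-\theta_i)+f(\theta+\theta_i)}{2N}\ge0.$$

For $0\le k,l\le n$, discrete orthogonality gives $\sum_i\psi_k(t_i)\psi_l(t_i)=N$ if $k=l$, and $0$ otherwise. This proves $\sum\lambda_i=1$ and the vertex formula. It also gives
$$NC^TC=\operatorname{diag}(\varphi_k^2),\qquad d(\lambda)=\prod_{k=1}^n\varphi_k.\tag{13}$$

On $[-1,1]$, we have $(\log h)''=(12y^2-4y^6)/h^2\ge0$. In the first integral of (12), both arguments of $h$ are affine in $x$ and lie in $[-1,1]$. By Hölder's inequality, $\log R$ is convex.

At $x=0.05,0.15,\dots,0.95$, the values of $R$ exceed, respectively,
$$1.4075,\ 1.3005,\ 1.2810,\ 1.3091,\ 1.3642,\ 1.4485,\ 1.5923,\ 1.8616,\ 2.3707,\ 3.2990.$$
Their product exceeds $140.6$. Since $R(0)=68/45$, the midpoint inequality for convex functions gives
$$\int_0^1\log\frac{R(x)}{R(0)}\,dx\ge\frac{\log140.6}{10}-\log\frac{68}{45}>0.0817.$$
We also have $R(1)/R(0)=45/17$. The trapezoid inequality with $N$ intervals therefore yields
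$$d(\lambda)\ge\frac{n!}{N^n}\,e^{0.0817N}\sqrt{17/45}.$$

Log-convexity of the gamma function gives $\mathrm B(k,\frac12)\ge\sqrt{\pi/k}$. Stirling's inequality gives $N^n/n!\le e^N/\sqrt{2\pi N}$. Substituting in (1),
$$\rho(\lambda)\le\sqrt{\frac{45}{17}}\,\frac{e^{1.4183}}{(2\pi)^{3/4}N^{1/4}}\left(\frac{e^{1.4183}}{\sqrt{2\pi}}\right)^n\le2\cdot1.6477^n.\qquad\square$$

## Appendix D. The lower bound in Theorem 3

For $0\le a,b\le m$ and $|k|\le m$, put
$$y_a=\frac{2a-m}{m+1},\qquad H_{ab}=1-\tfrac45y_ay_b>0,\qquad w_k^{-1}=\sum_{a=0}^{m-|k|}\frac1{H_{a,a+|k|}}.$$

**Lemma 3.** Every nonnegative trigonometric polynomial $u$ of degree at most $m$ satisfies
$$\|u\|_w^2:=\sum_{|k|\le m}w_k|\hat u(k)|^2\le\hat u(0)^2.$$

**Proof.** By Fejér–Riesz, $\hat u(k)=\sum_{a-b=k}g_a\bar g_b$. Cauchy–Schwarz gives
$$w_k|\hat u(k)|^2\le\sum_{a-b=k}H_{ab}|g_a|^2|g_b|^2.$$
Summing over $k$,
$$\|u\|_w^2\le\Big(\sum|g_a|^2\Big)^2-\tfrac45\Big(\sum y_a|g_a|^2\Big)^2\le\hat u(0)^2.\qquad\square$$

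**The weights.** The sum defining $w_k^{-1}$ is a midpoint sum. Uniformly in $k$,
$$w_k^{-1}=(m+1-|k|)\Big(F\big(\tfrac{|k|}{m+1}\big)+O(1/m)\Big),$$
where
$$F(x)=\int_0^1\frac{dv}{1+\frac45x^2-\frac45(1-x)^2v^2}.$$
With $J=\int_0^1\log F$, this gives
$$\sum_{|k|\le m}\log w_k^{-1}=2m(\log m-1+J)+o(m).\tag{14}$$

**Splitting the basis.** Let $S(\theta)=\sin\theta\cdot Z(\cos\theta)$, where $Z$ is a Taylor polynomial of $(1-t^2)^{-1/2}$ at $0$. Then $|\sin\theta|\le|S|\le1$, and $|S|\to1$ almost everywhere as the degree of $Z$ grows. Given $\eta>0$, dominated convergence lets us fix $S$ with $\int\log S^2\,d\mu\ge-\eta$. Put $m=n+\deg S$.

Take an optimal basis $\lambda$ of degree $n$. The $2N$ trigonometric polynomials
$$u_i^\pm=\tfrac12(1\pm S(\theta))\,\lambda_i(\cos\theta)$$
are nonnegative and sum to $1$. Let $G$ and $G_w$ be their Gram determinants in $L^2(\mu)$ and in $\|\cdot\|_w$. Hadamard's inequality, Lemma 3 and the arithmetic–geometric mean inequality give
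$$G_w\le(2N)^{-4N}.\tag{15}$$

Replacing each pair $u_i^\pm$ by $\lambda_i$ and $\lambda_iS/2$ preserves $G$. The first functions are even in $\theta$ and the second are odd. Hence
$$G=4^{-N}D_n^4\det Y,\qquad Y_{kl}=\int\psi_k\psi_lS^2\,d\mu.$$
Let $f_0,\dots,f_n$ be orthonormal polynomials that diagonalize $Y$. Then $\sum f_j^2=\sum\psi_k^2\le2N$. By Jensen's inequality and $\log S^2\le0$,
$$\log\det Y\ge\sum_j\int f_j^2\log S^2\,d\mu\ge-2N\eta.$$

By Cauchy–Binet, $G_w/G$ is at least the product of the $2N$ smallest weights. Only $O(1)$ weights are omitted, and each has logarithm $O(\log N)$. Combining this with (14) and (15),
$$4\log D_n\le N\log4+2N\eta-4N\log(2N)+2N(\log N-1+J)+o(N).$$
Let $n\to\infty$ and then $\eta\to0$. We obtain $\limsup N^{-1}\log d_n\le(J-1-\log2)/2$. By (2),
$$\liminf\rho_n^{1/n}\ge\frac{e^{1-J/2}}{\sqrt\pi}.\tag{16}$$

**Estimating $J$.** Put $\xi(x)=4(1-x)^2/(5+4x^2)$. Then $\log F=\phi-\log(1+\frac45x^2)$, where
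$$\phi(x)=\log\int_0^1\frac{dv}{1-\xi v^2}=\log\frac{\operatorname{artanh}\sqrt\xi}{\sqrt\xi}.$$
This expression is increasing in $\xi$, and it is convex in $\xi$ by Hölder's inequality. Also, $\xi''$ has the sign of $0.4+9.6x-0.96x^2-2.56x^3$, which is positive on $[0,1]$. Thus $\phi$ is convex.

At $x=0,0.1,\dots,1$, its values are at most
$$.4788,\ .3195,\ .2180,\ .1472,\ .0964,\ .0601,\ .0347,\ .0177,\ .0072,\ .0017,\ 0.$$
The trapezoid inequality gives $\int_0^1\phi\le0.1142$. Moreover,
$$\int_0^1\log(1+\tfrac45x^2)\,dx=\log\tfrac95-2+\sqrt5\arctan\tfrac2{\sqrt5}>0.2195.$$
Hence $J<-0.1053$, and the right side of (16) exceeds $1.616$. $\square$

## Appendix E. Existence of the limit in Theorem 3

We build polynomials of high degree from a basis of lower degree. There will be slightly too few of them, which the following lemma allows.

**Lemma 4.** Let $U$ be the Chebyshev matrix of at most $N$ nonnegative polynomials of degree at most $n$, with sum at most $1$. For $0<\varepsilon<1$,
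$$\tfrac12\log\det(NU^TU+\varepsilon^6I_N)\le\log d_n+3\varepsilon N.$$

**Proof.** Add zero rows so that $U$ is square. Let $V$ be the Chebyshev matrix of (3) with $\varphi_k$ replaced by $1-k/N$. This basis is feasible because the Fejér kernel is nonnegative. As in (13), $NV^TV=\Phi^2$, where $\Phi=\operatorname{diag}(1-k/N)$.

The polynomials represented by the rows of $U$ and $\varepsilon V$ have sum at most $1+\varepsilon$. By Lemma 1, a determinant formed from $N-j$ rows of $U$ and $j$ rows of $\varepsilon^2V$ has absolute value at most $\varepsilon^j(1+\varepsilon)^ND_n$. With $X=NU^TU$, Cauchy–Binet gives
$$\det(X+\varepsilon^4\Phi^2)\le(1+\varepsilon)^{2N}d_n^2\sum_j\binom Nj^2\varepsilon^{2j}\le e^{4\varepsilon N}d_n^2.$$

The principal minors of $X$ are nonnegative. Expanding in these minors gives
$$\det(X+\varepsilon^4\Phi^2)\ge\det(X+\varepsilon^6I_N)\prod_{j=1}^N\min\Big(1,\frac j{\varepsilon N}\Big)^2.$$
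The product is at least $e^{-2\varepsilon N}$, because $k!/y^k\ge e^{-y}$ for $y>0$. The lemma follows. $\square$

**The construction.** Fix integers $q,\ell\ge1$ and an optimal basis $\lambda_0,\dots,\lambda_q$ of degree $q$, with Chebyshev matrix $C$. For large $n$, put
$$M=\Big\lfloor\frac N{q+1+\ell}\Big\rfloor,\qquad N'=M(q+1).$$
For $0\le j<M$, let $\chi_j$ be the indicator of $\{j\pi/M\le|\theta|<(j+1)\pi/M\}$ on the circle. Let $W_j$ be its convolution with the Fejér kernel of degree $M\ell$. The $W_j$ are even in $\theta$, so they are polynomials in $t$. They are nonnegative and sum to $1$.

The $N'$ polynomials
$$u_{ij}(t)=\lambda_i(T_M(t))\,W_j(t)$$
are therefore nonnegative and sum to $1$. Their degree is at most $M(q+\ell)\le n$. Let $U$ be their Chebyshev matrix.

We compare them with the functions $\tilde u_{ij}=\lambda_i(\cos M\theta)\chi_j(\theta)$. The Gram matrix of the latter consists of $M$ diagonal blocks equal to $CC^T/M$.

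**The error.** Let $\xi$ be a random angle in $[-\pi,\pi]$ whose density with respect to $\mu$ is this Fejér kernel. The kernel is at most $\pi^2/(M\ell\xi^2)$, so
$$\Pr\Big(|\xi|>\frac\pi{M\sqrt\ell}\Big)\le\ell^{-1/2}.$$
A shift by $\xi$ moves a uniform angle out of its arc of length $\pi/M$ with probability at most $\min(1,M|\xi|/\pi)$. Since $\sum\lambda_i^2\le1$,
$$\sum_{i,j}\|u_{ij}-\tilde u_{ij}\|_{L^2(\mu)}^2\le\int\sum_j|W_j-\chi_j|\,d\mu\le2\,\mathbb E\min\Big(1,\frac{M|\xi|}\pi\Big)\le\frac4{\sqrt\ell}.$$

Express both families in a common orthonormal system and multiply by $\sqrt N$. Let $\sigma_k$ and $\tilde\sigma_k$ be the $N'$ ordered singular values of the two matrices. The Euclidean distance between these lists is at most the Frobenius distance between the matrices [10]. Thus
$$\sum_k|\sigma_k-\tilde\sigma_k|\le2N\ell^{-1/4}.$$
Since $N/M\ge q+1$, we also have $\prod\tilde\sigma_k\ge d_q^M$. The function $\sigma\mapsto\frac12\log(\sigma^2+\varepsilon^6)$ has Lipschitz constant $1/(2\varepsilon^3)$. Therefore
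$$\tfrac12\log\det(NU^TU+\varepsilon^6I_N)\ge M\log d_q-\frac N{\varepsilon^3\ell^{1/4}}-3(N-N')\log\frac1\varepsilon.$$

**The limit.** Apply Lemma 4, divide by $N$, and let $n\to\infty$:
$$\liminf_{n\to\infty}\frac{\log d_n}{n+1}\ge\frac{\log d_q-3\ell\log(1/\varepsilon)}{q+1+\ell}-\frac1{\varepsilon^3\ell^{1/4}}-3\varepsilon.$$
Let $q\to\infty$ along a sequence attaining the upper limit of $(q+1)^{-1}\log d_q$, which is finite by Appendices C and D. Then let $\ell\to\infty$, and finally $\varepsilon\to0$. The lower and upper limits coincide. By (2), $\rho_n^{1/n}$ converges. $\square$

## References

[1] J. Tordesillas, J. P. How, MINVO basis: Finding simplexes with minimum volume enclosing polynomial curves, *Computer-Aided Design* 151 (2022), 103341. arXiv:2010.10726.

[2] G. Herron, Polynomial bases for quadratic and cubic polynomials which yield control points with small convex hulls, *Computer Aided Geometric Design* 6 (1989).

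[3] S. Karlin, L. S. Shapley, *Geometry of Moment Spaces*, Mem. Amer. Math. Soc. 12 (1953).

[4] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, A. Ambikapathi, Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no pure-pixel case. arXiv:1406.5273.

[5] C.-H. Lin, R. Wu, W.-K. Ma, C.-Y. Chi, Y. Wang, Maximum volume inscribed ellipsoid: A new simplex-structured matrix factorization framework via facet enumeration and convex optimization. arXiv:1708.02883.

[6] F. John, Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant* (1948). For the converse, K. Ball, Ellipsoids of maximal volume in convex bodies, *Geom. Dedicata* 41 (1992).

[7] A. Weiße, G. Wellein, A. Alvermann, H. Fehske, The kernel polynomial method, *Rev. Mod. Phys.* 78 (2006).

[8] A. Garsia, E. Rodemich, H. Rumsey, On some extremal positive definite functions, *J. Math. Mech.* 18 (1969).

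[9] G. Szegő, *Orthogonal Polynomials*, American Mathematical Society (1939), Sections 1.2 and 1.21.

[10] L. Mirsky, Symmetric gauge functions and unitarily invariant norms, *Quart. J. Math.* 11 (1960).
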